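# Actions as Memory: The Optimal Long-Run Regret of Memoryless Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazarsfeld and Alistarh studied memoryless, time-independent protocols for cooperative bandits in the GOSSIP model. Each of $n$ agents selects one of $m$ actions using only its own last action and reward and those of one random agent. We determine how small the regret of such protocols can be over long horizons. Let $N=\binom{n+m-2}{m-1}$. Every protocol has $R(T)/T=\Omega((\log m)/N)$ on some stationary instance. Once $T$ exceeds a fixed power of $N$, some protocol has $R(T)/T\le N^{-1+O(1/n+1/\sqrt m)}$ on all stationary instances. For $m=n$ the optimum is therefore $4^{-n+O(\sqrt n)}$, whereas imitation rules have average regret $\Omega((\log n)/n)$. In particular, adding actions, even worthless ones, can make learning easier.

The upper bound follows from a simulation theorem: memoryless agents can run a program whose entire memory is their current choice of actions. The same theorem shows that $O(1/\varepsilon^2)$ agents attain average regret $\varepsilon$ against an oblivious adversary, for all sufficiently large $m$ and all horizons beyond a polynomial in $m$.

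## 1 Introduction

An opinion dynamics is a rule by which an anonymous agent revises its opinion after a random encounter. When opinions are the arms of a bandit, such a rule becomes a distributed learning algorithm. Lazarsfeld and Alistarh [LA23] related several of these rules to multiplicative weights and gave regret bounds for stationary and adversarial rewards.

Their protocols are imitation rules, but the class they define is much larger. It contains every fixed rule that uses only the latest interaction. We ask how far their guarantees can be improved within this class. The answer comes from a resource that imitation leaves unused: the names of the actions.

### 1.1 Problem Setting

**Setting.** There are $n\ge2$ anonymous agents and $m\ge2$ actions. Round $t\in[T]$ proceeds as follows.

1. Each agent plays an action. We write $p^t\in\Delta_m$ for the fractions of agents on the actions.
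2. Action $a$ pays $g_a^t\in[0,1]$ to every agent that plays it.
3. Each agent independently samples a uniformly random agent, possibly itself, and sees that agent's action and reward.

Agent $u$ starts on the action congruent to $u$ modulo $m$. When $m$ divides $n$, this is the uniform start of [LA23].

**Definition 1 (Population-level regret).** $R(T):=\max_{a\in[m]}\sum_{t\in[T]}\mathbb E\big[g_a^t-\langle p^t,g^t\rangle\big]$.

We consider two kinds of rewards.

- Rewards are *stationary* if the vectors $g^t$ are i.i.d., with any dependence between coordinates. We write $\mu_a=\mathbb E g_a^t$ and $\Delta_a=\max_b\mu_b-\mu_a$. The *gap* is the smallest positive $\Delta_a$.
- Rewards are *oblivious* if they form an arbitrary sequence fixed in advance.

**Property 1 (Memoryless and time-independent [LA23]).** One map, shared by all agents and all rounds, takes an agent's action and reward, together with the sampled action and reward, to the distribution of its next action.

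From now on, *protocol* means a protocol with Property 1. The map may be tuned to $n$, $m$ and $T$, but not to the rewards. Let $R^*(n,m,T)$ be the minimax regret of protocols over stationary instances.

**Imitation protocols.** In an *imitation protocol*, an agent moves to a uniformly random action with a fixed probability $\gamma\ge0$. Otherwise it either keeps its action or copies the sampled one, with probabilities determined by the two rewards. The adoption and comparison protocols of [LA23] are of this form, with $\gamma=0$. Our first question is whether other protocols do substantially better.

> (Q1) *What is the smallest average regret that a protocol can guarantee over long horizons?*

The theorems of [LA23] assume $m=o(\log^{1.5}n)$, and their adversarial bound also assumes $T=O(\log n)$. Relaxing these restrictions is left open there. We consider the opposite extreme.

> (Q2) *Can a population of fixed size have small average regret against adversarial rewards, with arbitrarily many actions and rounds?*

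**Related works with GOSSIP communication.** Celis, Krafft and Vishnoi [CKV17] analyzed an imitation dynamics with exploration by comparing it with multiplicative weights. Su, Zubeldia and Lynch [SZL19] studied an asynchronous variant with independently drawn rewards. They bounded its probability of missing the best arm by a quantity exponentially small in $n$. Like those of [LA23], these rules treat all actions alike.

### 1.2 Our Contributions

A *configuration* records how many agents play each action. The number of configurations in which a given action is played is

$$N:=\binom{n+m-2}{m-1}.$$

> **Main Results (Informal).**
>
> - **Optimal long-run regret** (Theorems 2 and 3). When $T$ exceeds a fixed power of $N$ and $\min(n,m)\to\infty$,
> $$R^*(n,m,T)/T=N^{-1+o(1)}.$$
> - **Few agents, many adversarial actions** (Theorem 4). When $m\ge n$ and $T$ exceeds a fixed power of $m$, some protocol has $R(T)=O(T/\sqrt n)$ on every oblivious sequence.

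Several remarks help to interpret these bounds.

- Imitation has average regret $\Omega(\min\{1,(\log m)/n\})$ (Proposition 1). For $m=n$, it is exponentially far from optimal.
- With two actions, every protocol has average regret $\Omega(1/n)$. For fixed $n$ and growing $m$, the optimum is $m^{-n+O(1)}$. Thus padding a two-armed bandit with arms that always pay zero can reduce the attainable regret.
- For a constant gap, the optimal long-run average regret is $\exp(-N^{1-o(1)})$. This is doubly exponentially small in $n$ when $m=n$. It is still positive, so a horizon-independent bound, which [LA23] state with high probability, cannot hold in expectation.
- Our protocols are designed to locate the limit of the model. They use the prescribed start and the value of $T$, and the polynomials in our horizon conditions have large degree.

**Summary of techniques.** The lower bound adapts classical arguments for finite-memory learning. The main work is to show that it is nearly attainable. We use $O(\sqrt m)$ actions as the control states of a machine and almost all the others as memory cells. The difficulty is that any of these actions might be the best one. The population must be able to test it, and to settle on it, without triggering its role in the machine.

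**Structure of paper.** Section 2 states the results, and Section 3 lists open problems. Sections 4–7 contain the proofs.

### 1.3 Other Related Work

**Learning with bounded memory.** Hellman and Cover [HC70, CH70] determined the limits of time-invariant finite automata for hypothesis testing and two-armed bandits. Leighton and Rivest [LR86] applied the Markov chain tree theorem to finite-memory estimation. Section 4 follows these works.

For stochastic bandits, a constant number of memory words suffices [LPSY18]. For oblivious rewards, small-space algorithms are known for experts [PZ23, PR23] and bandits [BGW+26, BCC26]. Section 7 borrows their ideas of retaining sampled candidates that beat a benchmark, stacking such learners, and exploring separately. We give a variant whose number of words does not grow with $m$, since words cost agents.

**Opinion dynamics.** Lower bounds for memoryless consensus often assume that opinions are treated symmetrically, as in [dRS+26]. Our protocols depend on breaking this symmetry. Actions also serve as signals in multi-player bandits [BP19], although those players have private memory and a clock.

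**Computation by populations.** Population protocols and reaction networks can simulate register machines by using a leader and storing numbers as counts [AAE08, SCWB08]. We use these ideas, along with the familiar device of separating reaction rates. In those models, states can be reserved for computation. Here every state is also an arm, and a sharp exponent requires almost all states to serve as storage.

## 2 Technical Overview

**Notation and other preliminaries.** Logarithms are natural. Put $w=\lceil\sqrt m\rceil$ and $\xi=1/n+1/\sqrt m$. We arrange the actions in at most $w$ rows of length $w$, writing $(r,c)$ for action $(r-1)w+c$. The last row may be incomplete. An action is *occupied* if some agent plays it.

### 2.1 Using Actions as Memory

A two-agent example, which is not needed later, conveys the idea. Identify the actions with residues modulo $m=2D+1$, where $D\ge2$, and use three rules.

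- An agent on $a$ that samples $a$ moves to $a+1$ with a small probability $\sigma$.
- For $1\le d<D$, an agent on $a+d$ that samples $a$ returns to $a$ with probability $g_a^t/2$, and otherwise advances to $a+d+1$.
- An agent on $a$ that samples $a+D$ adopts it.

The distance between the agents acts as a counter. An attempt to leave $a$ succeeds with probability $(1-\mu_a/2)^{D-1}$. As $\sigma\to0$, the long-run share of $a$ becomes inversely proportional to this probability. Hence more actions give a longer counter and a sharper preference for good actions.

### 2.2 A Simulation Framework

To use all $n$ agents, we introduce a small programming language.

**Definition 2 (Program).** A program is a flowchart whose size is independent of $n,m,T$. It has:

- a constant number $\rho\ge2$ of *registers*, with values in $[w]$ and initial value 1;
- $n-\rho-1$ identical *tokens*, initially in a *pool*;
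- $m-O(w)$ *cells*, which form consecutive complete rows of the grid and can each hold any number of tokens.

Two registers name an action or a cell. The instructions are as follows.

1. **Compute.** Set a register to a function of two registers, or branch on a register. The function may be randomized and may depend arbitrarily on $n,m,T$.
2. **Move.** Move one token from the pool to a named cell, or conversely. Report failure if the source is empty.
3. **Probe$(a)$.** Obtain an independent bit with mean $\mu_a$. The pool must be nonempty.
4. **Sleep$(a)$.** All agents play $a$ through the next *tick*. The program then resumes at a designated line, with $a$ in its first two registers and the other registers reset. All cells must be empty.
5. **Hold$(a)$.** One agent for each token in the pool plays $a$ through the next tick $t$. The program obtains a bit with mean $g_a^t$.

Sleep and Hold are called *waits*. A *sleeping program* never uses Hold and runs on stationary rewards. A *holding program* never uses Probe or Sleep, runs on oblivious rewards, and has the same pool size $n_0\ge1$ at every wait.

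In the *ideal execution with parameter $K$*, each round is independently a tick with probability $\theta=K/T$, and only waits take time. During a Hold, agents outside the pool are credited with reward zero.

**Theorem 1 (Simulation).** *For each sleeping or holding program there is a constant $C$, depending only on its flowchart, with the following property. Let $n,m\ge C$, $K\ge1$ and $\varepsilon\in(0,1]$. Suppose that at the start and after each wait, the conditional expected number of instructions through the next wait is at most $J$. If*

$$T\ge C(nJK/\varepsilon)^{18},$$

*then some protocol has, on every instance, regret at most $\varepsilon T$ above that of the ideal execution.*

### 2.3 Main Result: Optimal Regret for Stationary Rewards

**Theorem 2 (Lower bound).** *For every protocol:*

*(a) For every $T$, some instance with independent Bernoulli rewards has*
$$R(T)\ge \frac{T\log m}{600N}.$$

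*(b) For every $\Delta\in(0,1/4]$ and $T\ge4N$, some such instance with gap $\Delta$ has $R(T)\ge\frac16\Delta T e^{-15N\Delta}$.*

**Theorem 3 (Upper bound).** *There is an absolute constant $C$ such that, for all $n,m\ge C$:*

*(a) If $T\ge N^C$, then $R^*(n,m,T)\le T\,N^{-1+C\xi}$.*

*(b) There are protocols, one for each $T$, that satisfy*
$$\limsup_{T\to\infty}R(T)/T\le m\exp\big(-\Delta N^{1-C\xi}\big)$$
*on every stationary instance, where $\Delta$ is its gap.*

*(c) If $T\ge(nm)^C$, then $R^*(n,m,T)\le T\min\{T,N\}^{-1/C}$.*

These theorems answer (Q1). They also identify the useful horizon: for $T\ge(nm)^C$, regret $T^{1-\Omega(1)}$ is attainable precisely when $T\le N^{O(1)}$. Imitation stops much earlier.

**Proposition 1.** *For every imitation protocol and every $T$, some stationary instance has $R(T)\ge\frac{T}{600}\min\{1,(\log m)/n\}$.*

**Proof sketch of Theorem 3.** The population spends almost all its time in consensus. Occasionally it wakes, draws a challenger, and spreads out to form a counter with $N^{1-O(\xi)}$ values. A random walk on this counter compares the challenger with the incumbent, after which everyone adopts the winner. Playing bad actions during the comparison costs little because comparisons are rare.

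### 2.4 Robustness to Adversarial Rewards

A holding program answers (Q2) for oblivious rewards.

**Theorem 4.** *There is an absolute constant $C$ such that, whenever $T\ge(nm)^C$, some protocol satisfies*

$$R(T)\le \frac{CT}{\sqrt{\min\{n,m\}}}$$

*on every oblivious reward sequence.*

The adversary of [LA23] may also inspect $p^t$. No such theorem holds against that adversary. If $m\ge2n$, paying 1 on unoccupied actions and 0 on occupied actions forces $R(T)\ge T/2$.

## 3 Discussion and Open Problems

For stationary rewards, the number of configurations determines the long-run power of memoryless gossip, up to a factor $N^{o(1)}$. We leave three questions open.

- Can the factor $N^{O(\xi)}$ be removed? Theorem 3 gives no information for very small action sets, such as $m=3$.
- What is the optimal long-run regret for oblivious rewards? Theorems 2 and 4 are far apart. We do not know whether it tends to zero when $n$ is fixed and $m$ grows.
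- How much of the advantage survives if the nonzero transition probabilities must be bounded below? Our construction relies on widely separated rates.

## 4 Details on the Lower Bounds

We use the Markov chain tree theorem (see [LR86]). For a finite irreducible chain, the stationary probability of $x$ is proportional to the total weight of spanning trees directed toward $x$. The weight of a tree is the product of its transition probabilities.

Run the protocol indefinitely. For $\lambda\in(0,1]$, define the discounted share of action $a$ by

$$u_a=\lambda\sum_{t\ge1}(1-\lambda)^{t-1}\,\mathbb E p_a^t .$$

**Lemma 1.** *Suppose that the reward of $a$ is Bernoulli and independent of the other rewards. Changing its mean from $1/2$ to $1/2\pm\Delta$, where $\Delta\le1/4$, multiplies $u_a$ by a factor in $[e^{-5N\Delta},e^{5N\Delta}]$.*

*Proof.* The configurations form a Markov chain. Modify it to restart at the initial configuration with probability $\lambda$ in each round. On its reachable states the modified chain is irreducible, and the stationary expectation of $p_a$ is $u_a$.

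Only the $N$ rows of the transition matrix in which $a$ is occupied depend on $\mu_a$. Their entries have the form $\mu_aA+(1-\mu_a)A'$ with $A,A'\ge0$, so they change by factors in $[1-2\Delta,1+2\Delta]$.

A tree uses at most one entry from each row. Its weight therefore changes by a factor in $[(1-2\Delta)^N,(1+2\Delta)^N]$. After normalization, each stationary probability changes in either direction by a factor at most

$$\Big(\frac{1+2\Delta}{1-2\Delta}\Big)^N\le e^{5N\Delta}.\qquad\square$$

On an instance with gap $\Delta$, let $v$ be the total discounted share of suboptimal actions. Splitting the sum at round $T$ gives

$$v\le \lambda R(T)/\Delta+e^{-\lambda T}.\tag{1}$$

**Proof of Theorem 2.** For (a), take $\lambda=1/T$ and let all rewards be independent fair bits. Some action has $u_a\le1/m$. Raise its mean by $\Delta=(\log m)/(20N)$, which is at most $1/4$ because $N\ge m$. Lemma 1 gives $u_a\le m^{-3/4}$ in the new instance. By (1),

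$$R(T)\ge\Delta T\big(1-2^{-3/4}-e^{-1}\big)\ge\Delta T/30.$$

For (b), give action 1 mean $1/2\pm\Delta$, action 2 mean $1/2$, and all other actions mean zero. Put $x=10N\Delta$ and $\lambda=(x+2)/T\le1$. Let $u^\pm$ be the discounted shares of action 1 in the two instances.

Two applications of Lemma 1 give $u^+\le e^xu^-$. Hence $(1-u^+)+u^-\ge e^{-x}$, and one instance has $v\ge e^{-x}/2$. For this instance, (1) and $x+2\le2e^{x/2}$ give

$$R(T)\ge\frac{\Delta T e^{-x}(1/2-e^{-2})}{x+2}\ge\frac{\Delta T}{6}e^{-3x/2}.\qquad\square$$

**Proof of Proposition 1.** Let action $m$ pay a Bernoulli reward, and let all other actions pay one common, independent fair bit. The number of agents on action $m$ is then a Markov chain on $\{0,\dots,n\}$. Thus Lemma 1 holds with $n$ in place of $N$.

When $\mu_m=1/2$, the two bits are exchangeable, so copying creates no drift:

$$\mathbb E p_m^{t+1}=\gamma/m+(1-\gamma)\,\mathbb E p_m^t.$$

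Since $p_m^1\le1/m$, we have $u_m\le1/m$. Now repeat the proof of Theorem 2(a) with $\Delta=\min\{1/4,(\log m)/(20n)\}$. $\square$

## 5 Details on the Simulation

We first specify the rules. We then verify the construction when faster rules always act first, and finally bound the probability that this ordering fails.

### 5.1 Layout and Rules

Rows 1 and 2 are reserved. They are followed by three *banks*, each consisting of a constant number of rows. The remaining complete rows are *data rows*, and their actions are the cells.

Each bank holds a copy of the machine. Its *passive* actions consist of one row per register, a *buffer* row, a *spare* row, and two actions called *pool* and *hand*. The bank also contains $O(w)$ actions called *heads*. A head may have one *target row* outside its bank.

Every action has a *zone*:

- the zone of a head is its bank together with its target row, if any;
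- the zone of $(1,i)$ consists of rows 1 and $i$;
- the zone of any other action is its own row.

**Every zone meets at most two banks and at most one data row.** In particular, for every action some bank is disjoint from its zone.

A rule applies to an ordered pair consisting of an agent's action and the action it samples. It is *enabled* if both are occupied. A rule of *level* $\ell$ fires with probability $\eta^\ell$ when its pair occurs, where $\eta$ is chosen below. An agent keeps its action unless a rule fires.

**Head rules.** A head $q$ has a watched set $A_q$ and a partial map $\phi_q$ whose range is disjoint from its domain. Both $A_q$ and the domain lie in the zone of $q$ and exclude $q$. The head *owns* the following rules.

- **Level 1.** An agent on $q$ that samples an action of $A_q$ moves. Its destination may be random and may depend on the sampled action and reward.
- **Level 2.** An agent on $a\in\operatorname{dom}\phi_q$ that samples $q$ moves to $\phi_q(a)$.
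- **Level 3 (timeout).** An agent on $q$ that samples an action in its zone outside $A_q\cup\{q\}$ moves. Its destination may depend on the sampled action.

**Start-up rules.**

- **(B1)** An agent in row $i\ge2$ that samples $(1,i)$ adopts it with probability 1. The owner is $(1,i)$.
- **(B2), level 1.** An agent on $(1,i)$, $i\ge3$, that samples $(1,1)$ adopts it. The owner is $(1,1)$.
- **(B3), level 4.** An agent on $(1,2)$ that samples $(1,1)$ moves to a designated head of the first bank. The owner is $(1,1)$.

Two further rules, which have no level, end the waits. The *hold rule* is a slowed level-1 head rule. The *wake rule* is the only rule on pairs of equal actions. Both are specified below.

Every rule except the wake rule involves its owner and a different action in the owner's zone. This gives the key property of the layout:

$$\text{If $a$ is the only occupied action in its zone, then no rule owned by $a$ is enabled.}\tag{2}$$

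Two rules with different owners might claim the same ordered pair. In that case retain (B1) if it is one of them, and otherwise retain either. We will check that these choices do not affect the intended execution.

### 5.2 Orderly Executions

Call an execution *orderly* if each step consists of one agent applying an enabled rule of the lowest enabled level. In an orderly execution, heads implement three primitives.

- **Look at $A$.** Take $A_q=A$ and an empty map. If exactly one action of $A$ is occupied, the next head may depend on that action and its reward.
- **Sweep by $\phi$.** Take $A_q=\varnothing$ and $\phi_q=\phi$. All agents in the domain move, after which the head times out.
- **Pick from $S$ into an unoccupied $b$.** Let $\phi_q$ send $S$ to $b$, and take $A_q=\{b\}$. If $S$ is occupied, exactly one agent moves before the level-1 rule advances the head. Otherwise the head times out, to a different successor.

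A head that looks at or sweeps from a row outside its bank has that row as its target. Sweeps between rows preserve columns unless stated otherwise.

**Lemma 2.** *The heads can be chosen so that the following holds. Start with all agents in row 1 and with $(1,1)$ and $(1,2)$ occupied. Every orderly execution carries out the program, using $O(n)$ steps for start-up and for each instruction. During a wait, no rule with a level is enabled. One application of the hold or wake rule ends the wait.*

*Proof.* Between instructions, one bank is *active*. One agent occupies a head of this bank, and this head encodes the current line of the flowchart. One agent occupies each register row, in the column equal to the register's value. The remaining agents are the tokens, and occupy the pool and the cells. The register agents enable timeouts, except where we identify another partner below.

We repeatedly use the following *selection* step. Look at one register and move to one of $w$ heads, then look at a second register. At a cost of $O(w)$ heads, this selects the next primitive from a list of length $O(w)$ according to any randomized function of the two registers. A constant amount of further information can be carried by duplicating heads.

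*Start-up.* Rule (B2) leaves only $(1,1)$ and $(1,2)$ occupied. Then (B3) creates one head, which sweeps all of row 1 into the pool. This sweep takes precedence over another use of (B3). Rule (B1) is not enabled, because row 2 is empty. The head times out on the pool and picks one agent for each register.

*Compute.* Select the function value, and sweep the destination register's row into that column. A branch is a look.

*Move.* To take a token from cell $(r,c)$, sweep row $r$ into the buffer and pick from buffer column $c$ into the hand. Then sweep the buffer back to row $r$, and the hand into the pool. To deposit a token, pick from the pool into the hand, sweep the hand into buffer column $c$, and sweep the buffer into row $r$. In both cases the pick reports whether the source was empty. Each primitive depends on $r$ or on $c$, never on both, so selection suffices.

*Changing banks.* Sweep every passive action to its counterpart in the new bank. This head targets a register row of the new bank, which enables its timeout. It then moves to the appropriate head of that bank.

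*Probe$(a)$, with $a=(r,c)$.* Perform the following steps.

1. If necessary, change to a bank disjoint from the zone of $a$.
2. If the zone contains a data row, sweep that row into the spare row. The zone is now unoccupied.
3. Sweep the pool into buffer column $c$, and then the buffer into row $r$.
4. Look at row $r$. Record 1 with probability equal to the observed reward, and 0 otherwise.
5. Sweep row $r$ into the pool, and return the contents of the spare row.

The bank and the data row are functions of $(r,c)$, so selection determines them. Whenever $a$ is occupied by pool agents, it is the only occupied action in its zone. By (2), it triggers no rules of its own, even if it is a head or lies in row 1.

*Hold$(a)$.* Use the same steps. In step 4, omit the timeout and replace the firing probability $\eta$ by $\theta n/n_0$. This is the hold rule. The head samples a pool agent with probability $n_0/n$, so the wait ends with probability exactly $\theta$ in each round.

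*Sleep$(a)$, with $a=(r,c)$.* Change to a bank disjoint from the zone of $a$, and sweep the pool into buffer column $c$. Read $r$, and index the remaining heads by $r$.

Sweep all register rows into a special head called *join*. Its only rule has level 1 and adopts any sampled buffer action. Each register agent therefore joins buffer column $c$ before the sweep continues. The main head times out on the buffer.

Finally, sweep the buffer into row $r$, using a head that targets row $r$ and whose timeout adopts the sampled action. Everyone now plays $a$. The cells are empty, so (2) applies throughout.

*Waking.* Define $\sigma$ by $1-(1-\sigma)^n=\theta$. In a sleeping program, an agent on $a=(r,c)$ that samples $a$ moves with probability $\sigma$ to a head indexed by $r$, in a bank disjoint from the zone of $a$. This is the wake rule.

The new head sweeps row $r$ into the buffer, with (2) again applying, and times out on the buffer. It picks one buffer agent into column $r$ of the first register. It then looks at the buffer to learn $c$, and picks one agent into column $c$ of the second register. It sweeps the buffer into the pool and fills the other registers by picks.

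*Consistency and size.* Once a head exists, all enabled rules with a level belong to the current head, except for (B3) during start-up and the rule of *join*. The pairs of these two rules do not contain the current head. Before a head exists, only (B2) and (B3) are enabled, on distinct pairs. Hence no pair claimed by two rules occurs.

Each instruction uses $O(1)$ primitives, $O(n)$ steps and $O(w)$ heads. A constant number of rows per bank therefore suffices. There is no circularity in referring to zones: first allocate the heads and their targets for all possible row and column values, and then fill in the selection tables. $\square$

### 5.3 Proof of Theorem 1

**Ticks.** For a sleeping program, let every agent toss its wake coin in every round, using it only if it samples its own action. Call a round a tick if some coin succeeds. For a holding program, a round spent in a Hold is a tick if the hold rule fires. In other rounds, use an independent coin with probability $\theta$. In both cases ticks are independent, each with probability $\theta$.

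**Faults.** Call a round *busy* if it is not spent in a wait. The *initial stage* lasts until all agents are in row 1. A *fault* is any of the following:

1. a rule other than (B1) or the wake rule fires during the initial stage;
2. the rules with levels make a step that is not orderly after that stage;
3. a busy round is a tick;
4. two wake coins succeed in the same round.

We follow the execution until its first fault or round $T$. Set

$$\eta=\frac{c\,\varepsilon}{n^4JK},$$

where $c>0$ is a small constant. The hypothesis on $T$ ensures that $\theta n\le\eta$.

**The initial stage.** The initially occupied actions form an initial segment of $[m]$. Thus $(1,1)$ and $(1,2)$ are occupied, and so is $(1,i)$ whenever row $i$ is occupied. In the absence of faults, each agent outside row 1 enters it with probability at least $1/n$ per round. The stage has expected length at most $n^2$, so faults of the first kind have probability at most $n^3\eta$.

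**Later steps.** Suppose the lowest enabled level is $\ell\le4$. Some rule fires with probability at least $\eta^\ell/n$ per round. The probability that a higher-level rule fires, or that two agents fire, is at most

$$n\eta^{\ell+1}+n^2\eta^{2\ell}\le2n^2\eta^{\ell+1}.$$

The next step therefore takes at most $n\eta^{-4}$ rounds in expectation, and fails to be orderly with probability at most $2n^3\eta$.

**Coupling.** Give the ideal execution the same ticks, table outcomes and observed bits as the protocol, using fresh randomness after we stop following the protocol. Whether a rule fires never depends on the current rewards. Consequently, under stationary rewards each probe returns a fresh bit with mean $\mu_a$, independently of the ticks. The ideal execution thus has its prescribed law. By Lemma 2, until a fault the two executions play the same action in every round that is not busy.

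**Totals.** There are $K$ ticks in expectation. Hence the expected number of instructions is at most $J(K+1)$, and the expected number of steps is $O(nJK)$. Faults of the first two kinds have total probability $O(n^4JK\eta)$, which is at most $\varepsilon/4$ for small $c$.

The expected number of busy rounds is

$$W=O(n^2JK\eta^{-4})=O(n^{18}J^5K^5\varepsilon^{-4}).$$

Whether a round is busy is determined before its tick, so faults of the third kind have probability at most $\theta W=KW/T$. Faults of the fourth kind have probability at most $T\theta^2=K^2/T$. For large $C$, each of $KW/T$, $K^2/T$ and $W/T$ is at most $\varepsilon/4$.

Relative to the ideal execution, the protocol loses at most $W+T\Pr[\text{fault}]\le\varepsilon T$ in expected reward. $\square$

## 6 Proof of the Regret Bounds for Stationary Rewards

### 6.1 A Counter with Nearly Full Capacity

Keep one token in the pool, and distribute the other $s=n-\rho-2$ among the first $k$ cells. Here $2\le k\le k_{\max}=m-O(\sqrt m)$. Order the distributions $(x_1,\dots,x_k)$ lexicographically by $(x_k,\dots,x_2)$, and identify them with $0,1,\dots,B+1$, where

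$$B+2=\binom{s+k-1}{k-1}.\tag{3}$$

We use the standard enumeration of compositions [NW78].

- To increment, find the first nonempty cell $i$. Move one of its tokens to cell $i+1$ and the rest to cell 1.
- To decrement, find the first nonempty cell $i\ge2$. Move one of its tokens, and all tokens of cell 1, to cell $i-1$.

Moves from a cell to itself are skipped. The counter is 0 when all tokens are in cell 1, and is $B+1$ when all are in cell $k$. A cell can be tested by removing a token and returning it. Thus every counter operation and test takes $O(n+m)$ instructions and $O(1)$ registers.

### 6.2 Comparing Actions

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $n,m\ge C_1$, let $B$ be as in (3), and let $\varepsilon\in(0,1]$. If $T\ge(Bnm/\varepsilon)^{C_1}$, then some protocol satisfies*

$$\frac{R(T)}T\le\min\Big\{\frac{2\log m}{B},\;me^{-B\Delta/2}\Big\}+\varepsilon$$

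*on every stationary instance, where $\Delta$ is its gap.*

*Proof.* We use a sleeping program that begins with Sleep$(1)$. On waking with incumbent $a$, it does the following.

1. Draw a uniform challenger $b\in[m]$, by rejection sampling from $[w]^2$. Set the counter to 1.
2. Until the counter reaches 0 or $B+1$, toss a fair coin. On heads, obtain $x=\text{Probe}(b)$ and increment with probability $(1+x)/2$. On tails, obtain $x=\text{Probe}(a)$ and decrement with probability $(1+x)/2$.
3. Return all tokens to the pool. Call Sleep$(b)$ if the counter reached $B+1$, and Sleep$(a)$ otherwise.

Put $v_a=1+\mu_a$. Each iteration moves the counter up with probability $v_b/4$ and down with probability $v_a/4$. The walk is absorbed after $O(B^2)$ iterations in expectation, so $J=O(B^2(n+m))$. By the gambler's ruin formula, the challenger wins with probability

$$\alpha(a,b)=\Big(\sum_{i=0}^B(v_a/v_b)^i\Big)^{-1}.$$

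The expression

$$v_a^B\,\alpha(a,b)=\frac{v_a^Bv_b^B}{\sum_{i=0}^Bv_a^iv_b^{B-i}}$$

is symmetric in $a$ and $b$. Hence the chain of incumbents has stationary distribution $\pi_a\propto v_a^B$. This is the detailed-balance calculation for successive fixations in a Moran process [SH05], with the counter playing the part of a population of size $B+1$.

Let $*$ be a best action. Since $v_*\le2$, we have $\pi_a\le(v_a/v_*)^B\le e^{-B\Delta_a/2}$. Therefore $\bar\Delta:=\sum_a\pi_a\Delta_a$ satisfies

$$\bar\Delta\le me^{-B\Delta/2}\qquad\text{and}\qquad\bar\Delta\le\frac2B\sum_a\pi_a\log\frac1{\pi_a}\le\frac{2\log m}{B}.$$

From any incumbent, the next incumbent is $*$ with probability at least $\kappa=1/(m(B+1))$. After $y$ comparisons, its law is therefore within total variation distance $(1-\kappa)^y$ of $\pi$.

The sequence of incumbents is independent of the ticks, and each sleep lasts at most $1/\theta$ rounds in expectation. The ideal regret is consequently at most

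$$T\bar\Delta+\frac1\theta\sum_{y\ge0}(1-\kappa)^y=T\Big(\bar\Delta+\frac{m(B+1)}K\Big).$$

Take $K=2m(B+1)/\varepsilon$, and apply Theorem 1 with error $\varepsilon/2$. $\square$

### 6.3 Proof of Theorem 3

The function

$$F(x,y)=\log\binom{x+y}{x}=\sum_{i=1}^x\log(1+y/i)$$

is symmetric, and the summands decrease in $i$. Hence $F(x',y')\ge\frac{x'}x\frac{y'}yF(x,y)$ whenever $x'\le x$ and $y'\le y$. With $k=k_{\max}$, this gives

$$\log(B+2)\ge\frac{s}{n-1}\cdot\frac{k_{\max}-1}{m-1}\log N=(1-O(\xi))\log N.$$

To absorb lower-order factors, put $\ell=\min\{n-1,\lfloor\sqrt m\rfloor\}$. Then $N\ge(m/\ell)^\ell\ge m^{\ell/2}$ and $\xi\ell\ge1/2$, so $m\le N^{4\xi}$. It follows that

$$\frac B2\ge N^{1-O(\xi)}\qquad\text{and}\qquad\frac{2\log m+1}{B}\le N^{-1+O(\xi)}.\tag{4}$$

For (a), apply Lemma 3 with $\varepsilon=1/B$. Since $B,n,m\le N$, it suffices that $T\ge N^{4C_1}$.

For (b), take $\varepsilon=Bnm\,T^{-1/C_1}$ and let $T\to\infty$.

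For (c), put $V=T^{1/(3C_1)}$. We have $V\ge(nm)^4$ when $C$ is large. Choose the largest $k\le k_{\max}$ for which $B+2\le V$; the value $k=2$ qualifies. Lemma 3 applies with $\varepsilon=1/B$, because $B^2nm\le V^3$.

If $k=k_{\max}$, then (4) gives $R(T)/T\le N^{-1/2}$ for $n,m\ge C$. Otherwise $B+2>V/n$, because increasing $k$ by one multiplies (3) by at most $n$. In that case,

$$\frac{R(T)}T\le\frac{2\log m+1}{B}\le\frac{4nm}{V}\le V^{-1/2}.\qquad\square$$

## 7 Details on Regret Bounds for Adversarial Rewards

We first give a single-player bandit algorithm that stores $O(L)$ numbers and has long-run average regret $O(1/L)$. We then run it at the ticks.

### 7.1 A Bandit Algorithm with Few Registers

Divide the plays into blocks of length $2L^2$. Layer 0 always recommends $a_0=1$. Each layer $i\in[L]$ is either idle or active, and an active layer has a candidate $c_i$ and a credit $z_i$. All layers start idle. Put $\delta_i=2/(i+1)$. A block proceeds as follows.

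1. Each idle layer independently becomes active with probability $L^{-2}$, with a uniform candidate and zero credit.
2. Layer $i$ recommends $a_i=c_i$ if it is active, and $a_i=a_{i-1}$ otherwise.
3. Draw a uniform offset $U$ modulo $2L^2$. For each $i\in[L]$, play $a_i$ at position $U+2i-1$ and $a_{i-1}$ at position $U+2i$, reading positions cyclically. Play $a_L$ elsewhere.
4. Each active layer adds to its credit the first of its two rewards, minus the second, minus $\delta_i$. It becomes idle if its credit is negative.

**Lemma 4.** *On any fixed table of binary rewards, the expected regret of this algorithm over $S$ plays is at most $13S/L+4mL^4$.*

*Proof.* Fix an action $j$, and let $H$ be the number of complete blocks. Write $\bar x_a^h$ for the average reward of $a$ in block $h$, and define

$$D_i=\mathbb E\sum_{h=1}^H\big(\bar x_j^h-\bar x_{a_i}^h\big),$$

where $a_i$ denotes the recommendation in block $h$.

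Fix $i\ge1$. Let $d^h(a)$ be the reward of $a$ at position $U+2i-1$ of block $h$, minus the reward of $a_{i-1}$ at position $U+2i$. The recommendations are determined before $U$ is drawn. Therefore

$$\mathbb E\sum_hd^h(j)=D_{i-1},\qquad \mathbb E\sum_{h:\ i\text{ active}}d^h(c_i)=D_{i-1}-D_i.\tag{5}$$

Condition on all offsets and on the coins of the lower layers. This fixes every $d^h(a)$ and leaves the coins of layer $i$ independent. Call $h$ *good* if all partial sums of the sequence $d^{h'}(j)-\delta_i$, $h'=h,\dots,H$, are nonnegative.

There are at least $\sum_h(d^h(j)-\delta_i)$ good blocks. To see this, scan from the left. At a block that is not good, remove an interval starting there with negative sum. At a good block, remove that block alone, whose term is at most 1.

Whenever layer $i$ enters a good block idle, it selects $j$ with probability $1/(mL^2)$. It then remains active through block $H$. Hence it is inactive in at most $mL^2$ good blocks in expectation. Removing the conditioning and using (5), its expected number of active blocks is at least

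$$D_{i-1}-\delta_iH-mL^2.$$

Each active spell ends, or is cut off at $H$, with credit at least $-2$. There are at most $H/L^2$ spells in expectation. Summing their credits and using (5) gives

$$D_{i-1}-D_i\ge\delta_i\big(D_{i-1}-\delta_iH-mL^2\big)-2H/L^2.$$

Since $\delta_i\ge1/L$, the quantities $E_i=D_i-mL^2$ satisfy

$$E_i\le\frac{i-1}{i+1}E_{i-1}+\frac{12H}{(i+1)^2}.$$

Starting from $E_1\le3H$, induction gives $E_i\le12H/(i+1)$.

Always playing $a_L$ in the complete blocks would have regret $2L^2D_L\le12S/L+2mL^4$. The exploratory plays add at most $2LH\le S/L$, and an incomplete block adds at most $2L^2$. $\square$

### 7.2 Proof of Theorem 4

We may assume that $\min\{n,m\}$ exceeds a large constant, since $R(T)\le T$. Set

$$L=\big\lfloor c\sqrt{\min\{n,m\}}\big\rfloor,\qquad K=mL^5,$$

where $c>0$ is a small constant. Run the algorithm above, making each play by a Hold. After $LK$ plays, hold action 1 forever.

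**Implementation.** Store $(i+1)z_i$ in place of $z_i$. The state then consists of $O(L)$ integers of absolute value $w^{O(1)}$, and hence of $O(L)$ digits in base $w$. Represent each digit by one token in a data row of its own. For small $c$ there are enough rows and tokens, and the pool has the same size $n_0=n-O(L)$ at every Hold.

A digit is read by scanning its row. Arithmetic on a constant number of digits uses Compute, and a register indexes the layers. Thus the flowchart has constant size, and $J=O(Lw)$.

**Regret.** Let $S$ be the number of ticks. Then $\mathbb ES=K$, and

$$\mathbb E(S-LK)_+\le\frac{\mathbb ES^2}{LK}\le\frac{2K}L.$$

Condition on the tick times. For every tick $t$ and action $a$, draw in advance a bit with mean $g_a^t$. Applying Lemma 4 to this table and averaging bounds the expected regret at the ticks, against any fixed action, by

$$13K/L+4mL^4+2K/L=19K/L.$$

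The pool's action $a^t$ in round $t$ is independent of whether $t$ is a tick. For every action $j$, it follows that

$$\sum_{t\in[T]}\mathbb E\big[g_j^t-g_{a^t}^t\big]=\frac1\theta\,\mathbb E\sum_{t\text{ a tick}}\big(g_j^t-g_{a^t}^t\big)\le\frac{19T}L.$$

Agents outside the pool contribute a further $O(TL/n)$. Apply Theorem 1 with $\varepsilon=1/L$, noting that its condition on $T$ is polynomial in $nm$. The resulting protocol has

$$R(T)=O\Big(\frac TL+\frac{TL}n\Big)=O\Big(\frac{T}{\sqrt{\min\{n,m\}}}\Big).\qquad\square$$
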